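\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\val}{val}
\allowdisplaybreaks

\title{Generalization of IRL in Mean-Field Games:\\ An Approximation Scheme and a Nearly Matching Lower Bound}
\author{Claude}
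\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether inverse reinforcement learning (IRL) generalizes in stationary discounted mean-field games (MFGs). A learner observes equilibria of random games that share an unknown reward, linear in $k$ features, and must output an $\eps$-equilibrium of a new game. About $k/\eps$ demonstrations suffice with unlimited computation, and the problem is solvable in polynomial time if the mean-field term of the new game is announced. We determine its computational cost when that term must be predicted. Let $n$ be the size of the games and $H$ the effective horizon. For a bounded number of actions and of population aggregates, we give a learner that runs in time $n^{(1/\eps)^{O(H\log H)}}$. It requires no uniqueness, contraction, monotonicity, regularization or identifiability. Conversely, if learning parity with noise is subexponentially hard, then time $n^{(1/\eps)^{cH/\log H}}$ is impossible for some constant $c>0$. The lower bound holds for two-action games with a scalar monotone potential interaction and a unique equilibrium, in which the inverse and the forward problems are both solvable in polynomial time.
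\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a large population whose members affect each other only through the distribution of their states \citep{HMC06,LL07}. In the stationary version, a mean-field equilibrium (MFE) consists of a policy and a state distribution, called the mean-field term. The policy is optimal against the distribution, and the distribution is invariant under the policy.

Inverse reinforcement learning (IRL) starts from observed equilibrium behavior and looks for a reward that explains it. The main reason to learn a reward is that it remains valid when the environment changes. For stationary MFGs with linear rewards and unregularized experts, \citet{AKS24} turn maximum causal entropy IRL into a convex program whose solution is again an MFE. They also give a solver for the forward problem, and they name generalization to new scenarios as one of the aims of IRL. Their guarantee concerns the observed game and takes its mean-field term as an input. They point out that it is lost once the mean-field term becomes a variable. In a new game, however, the mean-field term is the quantity that one wants to predict.

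This paper asks whether observed equilibria can be turned efficiently into an equilibrium of a new game. A natural guess is that this is no harder than solving the inverse problem and then the forward problem. Under a standard cryptographic assumption, the guess is false. An observed equilibrium shows that no deviation pays \emph{at that equilibrium}. It does not show which deviations rule out the other candidates, and inferring these can be computationally hard. We prove that the cost is polynomial for each fixed accuracy and discount factor, and essentially doubly exponential in the effective horizon.

For Markov decision processes (MDPs), generalization is well understood. \citet{RVSNC22} give rank conditions under which a learned reward transfers to new dynamics. With a prescribed initial distribution, the problem is an instance of online inverse linear optimization, which has efficient algorithms even when the reward is not identified \citep{BPS17,GGL26}. For MFGs, \citet{CZLW23} develop an adversarial IRL method, \citet{RKP23} bound the error of imitation, and \citet{ASAK26} treat the average-reward criterion. \citet{LFYT26} characterize and estimate the rewards compatible with one entropy-regularized equilibrium. These guarantees concern the observed game. \citet{FPP26} fit a common parameter to approximate equilibria of many convex games. \citet{YGH24} show that the forward problem for MFGs is PPAD-complete. That obstacle is absent from our lower bound, where the forward problem is easy.

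The closest earlier result is due to \citet{JLB25}. They show, for contextual bandits, that one can learn to produce a correct answer from demonstrations of arbitrary correct answers. Their method carries over to equilibria and settles the statistical side of our question (Proposition~\ref{prop:stat}). It keeps one weight for each candidate reward, so it takes time exponential in the number of features. For a single agent, inverse linear optimization removes this cost. Our results show how far it can be removed for a population. To our knowledge, neither an approximation scheme nor such a lower bound was known for this problem.

\subsection{Contributions}

Write $H=1/(1-\beta)$ for the effective horizon and $n$ for the size of the games.
\begin{itemize}
\item[1.] We give a learner that outputs an $\eps$-equilibrium of a new game in time $n^{O(D)}$, where $D=(1/\eps)^{O(H\log(2H|\sA|))}$ and $\sA$ is the action space (Theorem~\ref{thm:upper}). Both rewards and transitions may depend on a bounded number of population aggregates. The number of demonstrations depends on the norm of the reward parameter, but not on its dimension or on the number of states.
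\item[2.] We prove that the exponent of $1/\eps$ in $D$ cannot be reduced below $cH/\log H$, assuming the subexponential hardness of learning parity with noise (Theorem~\ref{thm:lower}). The hard games differ only in their transition probabilities, and their interaction has the same form as in the malware model of \citet{AKS24}. Constant accuracy is already out of reach in quasi-polynomial time when the horizon is polylogarithmic.
\item[3.] We show that predicting the mean-field term is hard if any one-way function exists, even when the learner chooses its training games from the family (Proposition~\ref{prop:owf}).
\end{itemize}

\noindent\textbf{Notation.} The probability distributions on a finite set $\mathsf E$ form the set $\cP(\mathsf E)$. We write $\langle\cdot,\cdot\rangle$ both for inner products and for integrals of functions against measures. The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. The state marginal of $\nu\in\cP(\sX\times\sA)$ is $\nu^{\sX}$.

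\section{The Generalization Problem in MFGs}\label{sec:problem}

A game is a tuple $G=(\sX,\sA,p,f,\beta)$. The state and action spaces $\sX$ and $\sA$ are finite, $p(\cdot|x,a,\mu)$ is the transition probability, $f(x,a,\mu)\in\R^k$ is the feature vector, and $\beta\in(0,1)$ is the discount factor. A parameter $\theta\in\R^k$ defines the reward $r_\theta=\langle\theta,f\rangle$.

Freezing the mean-field term $\mu$ gives an MDP with kernel $p_\mu$ and reward $r_{\theta,\mu}$. Let $V_{\theta,\mu}$ be its optimal value function, let $v_{\theta,\mu}=(1-\beta)V_{\theta,\mu}$, and define the gap
\[
\Delta_{\theta,\mu}(x,a)=V_{\theta,\mu}(x)-r_{\theta,\mu}(x,a)-\beta\sum_y p_\mu(y|x,a)V_{\theta,\mu}(y)\ \ge 0 .
\]
We record a pair $(\pi,\mu)$ through $\nu(x,a)=\mu(x)\pi(a|x)$ and put $\nu p_\mu=\sum_{x,a}\nu(x,a)p_\mu(\cdot|x,a)$. We call $\nu$ \emph{stationary} if $\nu p_\mu=\mu$. It is an MFE if, in addition, $\pi$ is optimal in the frozen MDP started from $\mu$.

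\begin{definition}
The \emph{equilibrium error} of $\nu\in\cP(\sX\times\sA)$, with $\mu=\nu^{\sX}$, is
\[
\Err_\theta(\nu)=\langle\nu,\Delta_{\theta,\mu}\rangle+H\|\mu-\nu p_\mu\|_1 .
\]
\end{definition}

The next lemma relates this error to the usual exploitability.

\begin{lemma}\label{lem:err}
For every $\theta$ and $\nu$,
\begin{equation}\label{eq:id}
\langle\nu,\Delta_{\theta,\mu}\rangle=\langle\mu,v_{\theta,\mu}\rangle-\langle\nu,r_{\theta,\mu}\rangle+\beta\langle\mu-\nu p_\mu,V_{\theta,\mu}\rangle .
\end{equation}
If $|r_\theta|\le1$ and $V^\pi$ is the value function of $\pi$ in the frozen MDP, then
\[
(1-\beta)\langle\mu,V_{\theta,\mu}-V^\pi\rangle\le\Err_\theta(\nu),
\]
with equality for stationary $\nu$. In particular, $\Err_\theta(\nu)=0$ if and only if $\nu$ is an MFE.
\end{lemma}

\begin{proof}
Integrating the definition of $\Delta_{\theta,\mu}$ gives \eqref{eq:id}. Put $U=V_{\theta,\mu}-V^\pi$, so that $0\le U\le2H$. The Bellman equation for $V^\pi$ gives
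\[
\langle\nu,\Delta_{\theta,\mu}\rangle=(1-\beta)\langle\mu,U\rangle+\beta\langle\mu-\nu p_\mu,U\rangle .
\]
Since $\mu-\nu p_\mu$ has total mass zero, the last term has modulus at most $H\|\mu-\nu p_\mu\|_1$.
\end{proof}

All games below share $\sA$, $\beta$, $k$ and an unknown parameter $\theta_E$. We write $\Err=\Err_{\theta_E}$ and impose the following normalization, with known constants $B,L\ge1$ and $s$.

\begin{assumption}\label{as:model}
We have $\|\theta_E\|\le B$. Each game has a known function $g:\sX\to[-1,1]^s$ such that $p$ and $f$ depend on $\mu$ only through the \emph{aggregate} $z=\langle\mu,g\rangle$. The resulting maps $p_z$ and $f_z$ are defined for $z\in[-1,1]^s$ and satisfy, at every $(x,a)$,
\[
\|f_z\|\le1,\qquad|\langle\theta_E,f_z\rangle|\le1,\qquad
\max\{\|p_z-p_{z'}\|_1,\|f_z-f_{z'}\|\}\le L\|z-z'\|_\infty .
\]
\end{assumption}

\begin{definition}
A \emph{demonstration} is a pair $(G,\nu^E)$ in which $\nu^E$ is an MFE of $G$ under $\theta_E$. A learner receives $d$ independent demonstrations from an unknown distribution, together with a new game from the same distribution, and outputs $\nu$. It \emph{attains accuracy $\eps$} if $E[\Err(\nu)]\le\eps$ in the new game.
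\end{definition}

The measure $\nu^E$ is what arbitrarily many expert trajectories reveal: the mean-field term and the policy on its support. It determines the feature expectation vector. The \emph{size} $n$ is an upper bound on $k|\sX||\sA|$. Running times include reading the demonstrations, and we assume that $p_z$ and $f_z$ can be evaluated in polynomial time.

We analyze learners sequentially. In round $i\le d$, the learner sees $G_i$, proposes $\nu_i$, and then sees $\nu_i^E$. Suppose that $d^{-1}\sum_iE[\Err(\nu_i)]\le\eps$. Stopping at a uniformly random round and replacing the game of that round by the new game then attains accuracy $\eps$.

\subsection{Two Benchmarks}

We first show that the problem is easy if the mean-field term is announced, and that it needs few samples in any case. Both facts follow from known methods. The first uses the perceptron form of online inverse optimization \citep[cf.][]{BPS17}.

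\begin{lemma}\label{lem:perc}
Let $C_1,\dots,C_d$ be compact sets of vectors of norm at most $C$ in a Euclidean space, and let $\psi_i^E\in C_i$. Put $\omega_1=0$, let $\psi_i$ minimize $\langle\omega_i,\cdot\rangle$ over $C_i$, and set $\omega_{i+1}=\omega_i+\psi_i-\psi_i^E$. Then every vector $\Phi$ satisfies
\[
\sum_{i=1}^d\langle\Phi,\psi_i-\psi_i^E\rangle\le2C\|\Phi\|\sqrt d .
\]
\end{lemma}

\begin{proof}
Since $\langle\omega_i,\psi_i-\psi_i^E\rangle\le0$, we have $\|\omega_{i+1}\|^2\le\|\omega_i\|^2+4C^2$. The sum equals $\langle\Phi,\omega_{d+1}\rangle$.
\end{proof}

\begin{proposition}\label{prop:known}
If the expert's mean-field term is announced with each game, accuracy $2B/\sqrt d$ is attained by solving one linear program per game.
\end{proposition}

\begin{proof}
Let $\mu$ be the announced term. The stationary $\nu$ with $\nu^{\sX}=\mu$ form a polytope that contains $\nu^E$. On this polytope, \eqref{eq:id} gives $\Err(\nu)=\langle\theta_E,\psi(\nu)-\psi(\nu^E)\rangle$, where $\psi(\nu)=-\sum_{x,a}\nu(x,a)f(x,a,\mu)$. Apply Lemma~\ref{lem:perc}.
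\end{proof}

The second fact adapts the weight update of \citet{JLB25}.

\begin{proposition}\label{prop:stat}
With unlimited computation, accuracy $(5k\log(3Bd)+6)/d$ is attained without any announcement.
\end{proposition}

\begin{proof}
Take a $(1/d)$-net of the ball of radius $B$ with at most $(3Bd)^k$ points, and give each point weight one. For stationary $\nu$, put $\ell_\theta(\nu)=\min\{2,\Err_\theta(\nu)\}$. By \eqref{eq:id}, this loss is $2$-Lipschitz in $\theta$, and $\ell_{\theta_E}=\Err$.

In round $i$, let $\nu_i$ minimize the weighted sum of the losses over the compact set of stationary measures. Then multiply the weight of $\theta$ by $1+(\ell_\theta(\nu_i)-\ell_\theta(\nu_i^E))/4$. By the choice of $\nu_i$, the total weight does not increase.

For the net point $\theta$ nearest to $\theta_E$, we have $\ell_\theta(\nu_i^E)\le2/d$. Its multiplier is therefore at least
\[
\Big(1-\frac1{2d}\Big)\Big(1+\frac{\ell_\theta(\nu_i)}4\Big)\ge\Big(1-\frac1{2d}\Big)e^{\ell_\theta(\nu_i)/5}.
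\]
Hence $\sum_i\ell_\theta(\nu_i)\le5k\log(3Bd)+5\log2$. Replacing $\theta$ by $\theta_E$ adds at most $2$.
\end{proof}

\section{An Approximation Scheme}\label{sec:upper}

In Proposition~\ref{prop:known}, the value term in \eqref{eq:id} cancels because the learner and the expert have the same mean-field term. Without the announcement it does not cancel, and it is nonlinear in $\theta$. We will approximate it by a polynomial in $\theta$ whose degree depends on neither $k$ nor $|\sX|$, and then apply Lemma~\ref{lem:perc} in a space of tensors. Polynomial lifting is a standard device in improper learning \citep[see][]{SSS11}.

\subsection{Linearization of the Value Function}

Fix $\alpha\in(0,1/2]$ and put
\begin{equation}\label{eq:D}
M=\lceil144H^2|\sA|\rceil,\qquad t_*=\lceil2H\log(1/\alpha)\rceil,\qquad D=(4|\sA|M)^{t_*}.
\end{equation}
Consider an MDP with kernel $p$, reward $|r|\le1$ and normalized optimal value $v$. A \emph{coin at $(x,a)$} is a fresh $\pm1$ random variable with mean $r(x,a)$. The following estimator is a version of the multilevel scheme of \citet{BJKK23}. We include a proof because we need its dependence on $H$ and the way in which it accesses the reward.

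\begin{lemma}\label{lem:mlp}
For each state $x$, there is an estimator $\hat v\in[-1,1]$ with $E(\hat v-v(x))^2\le\alpha^2$ of the following form. First, a list of at most $D$ state-action pairs is sampled using only $p$. Next, one coin is tossed for each entry of the list. Finally, $\hat v$ is computed from the coins by a rule that does not depend on $r$.
\end{lemma}

\begin{proof}
Let $Q(x,a)=(1-\beta)r(x,a)+\beta\sum_yp(y|x,a)v(y)$, so that $v=\max_aQ(\cdot,a)$ and $|Q|\le1$. We define random vectors $U_t(x,\cdot)$ recursively. Put $U_0=0$ and
\[
U_t(x,a)=(1-\beta)\bar c+\beta\sum_{l=1}^{t-1}\frac1{M^{t-l}}\sum_{j=1}^{M^{t-l}}
\Big[\max_{a'}U_l(y_{lj},a')-\max_{a'}U_{l-1}(y_{lj},a')\Big].
\]
Here $\bar c$ is the average of $M^t$ coins at $(x,a)$, the states $y_{lj}$ are independent draws from $p(\cdot|x,a)$, and each recursive call uses fresh randomness. No sampled state depends on a coin.

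Let $e_t=\max_x(E\max_a|U_t(x,a)-Q(x,a)|^2)^{1/2}$. The sum over $l$ telescopes in expectation, so the bias of $U_t(x,a)$ is at most $\beta e_{t-1}$. Both maxima in a bracket approximate $v(y_{lj})$, so the bracket has $L^2$ norm at most $e_l+e_{l-1}$. Bounding the largest fluctuation over $a$ by the Euclidean norm gives
\[
e_t\le\beta e_{t-1}+\sqrt{|\sA|}\Big(M^{-t/2}+\sum_{l=1}^{t-1}M^{-(t-l)/2}(e_l+e_{l-1})\Big).
\]
Put $\tau=(1+\beta)/2$ and $u=1/(\tau\sqrt M)\le1/6$. We claim that $e_t\le\tau^t$, which holds for $t=0$. If it holds below $t$, the expression in parentheses is at most $3\tau^tu/(1-u)\le6\tau^{t-1}/\sqrt M$. By the choice of $M$,
\[
e_t\le\tau^{t-1}\Big(\beta+\frac{1-\beta}2\Big)=\tau^t .
\]
Thus $e_{t_*}\le e^{-t_*/(2H)}\le\alpha$. Let $\hat v$ be $\max_aU_{t_*}(x,a)$, clipped to $[-1,1]$.

The number $D_t$ of coins used by $U_t(x,\cdot)$ satisfies $D_0=0$ and
\[
D_t=|\sA|\Big(M^t+\sum_{l=1}^{t-1}M^{t-l}(D_l+D_{l-1})\Big).
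\]
With $K=4|\sA|M$, induction gives $D_t\le2|\sA|K^t\sum_{j\ge1}(M/K)^j\le K^t$.
\end{proof}

The learner cannot toss these coins, since it does not know the reward. It can, however, write down their effect as a polynomial in the unknown parameter. Define
\[
\cH=\bigoplus_{j=0}^D(\R^k)^{\otimes j},\qquad\Phi_E=(1,\theta_E,\theta_E^{\otimes2},\dots,\theta_E^{\otimes D})\in\cH,
\]
and note that $\|\Phi_E\|\le(2B)^D$. For an aggregate $z$, let $r_z=\langle\theta_E,f_z\rangle$, and let $v_z$ be the normalized optimal value of the MDP $(p_z,r_z)$.

\begin{lemma}\label{lem:lift}
Given $z$ and $x$, one can sample, without knowing $\theta_E$, a vector $W\in\cH$ such that
\[
\|W\|\le2^{D/2},\qquad|\langle\Phi_E,W\rangle|\le1,\qquad|E\langle\Phi_E,W\rangle-v_z(x)|\le\alpha .
\]
It is produced as a linear combination of at most $2^D$ elementary tensors, in time polynomial in $2^D$ and $n$.
\end{lemma}

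\begin{proof}
Sample the list $(x_j,a_j)_{j\le D'}$ of Lemma~\ref{lem:mlp}, where $D'\le D$. The estimator is a known function $F:\{\pm1\}^{D'}\to[-1,1]$ of the coins. Compute its Fourier expansion $F(c)=\sum_S\hat F(S)\prod_{j\in S}c_j$ and put
\[
W=\sum_S\hat F(S)\bigotimes_{j\in S}f_z(x_j,a_j).
\]
Parseval's identity gives $\|W\|\le\sum_S|\hat F(S)|\le2^{D/2}$. Given the list, the coins are independent with means $\langle\theta_E,f_z(x_j,a_j)\rangle$. Hence $\langle\Phi_E,W\rangle$ is the conditional expectation of $\hat v$, and the other two bounds follow.
\end{proof}

\subsection{The Algorithm and Its Guarantee}

It remains to search over the mean-field term. Put $\delta=\alpha/(7BHL)$. Let $\sZ$ be a grid of $\lceil1/\delta\rceil^s$ points that covers $[-1,1]^s$ within distance $\delta$ in the sup-norm. For $z\in\sZ$, define the polytope
\[
K_z=\big\{\nu\in\cP(\sX\times\sA):\ \|\langle\nu^{\sX},g\rangle-z\|_\infty\le\delta,\ \ \|\nu^{\sX}-\nu p_z\|_1\le L\delta\big\}.
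\]

\begin{lemma}\label{lem:grid}
Every stationary measure belongs to some $K_z$. Moreover, every $\nu\in K_z$ satisfies
\[
\big|\Err(\nu)-\langle\nu^{\sX},v_z\rangle+\langle\nu,r_z\rangle\big|\le\alpha .
\]
\end{lemma}

\begin{proof}
For the first claim, take the grid point nearest to the aggregate. For the second, let $z'=\langle\nu^{\sX},g\rangle$. Then $\|\nu^{\sX}-\nu p_{z'}\|_1\le2L\delta$. By \eqref{eq:id}, $\Err(\nu)$ is within $4HL\delta$ of $\langle\nu^{\sX},v_{z'}\rangle-\langle\nu,r_{z'}\rangle$. We also have $\|r_z-r_{z'}\|_\infty\le BL\delta$, and subtracting the two Bellman equations gives $\|v_z-v_{z'}\|_\infty\le(B+H)L\delta$. The total is $(5H+2B)L\delta\le\alpha$.
\end{proof}

\begin{algorithm}[ht]
\caption{Lifted IRL}\label{alg}
\begin{algorithmic}
\STATE Start with $\omega_1=0\in\cH$.
\FOR{$i=1,\dots,d$}
\STATE (a) Receive $G_i$. For each $z\in\sZ$ and $x\in\sX$, let $W_{z,x}$ be the average of $J=\lceil2\alpha^{-2}\log(2|\sZ||\sX|)\rceil$ independent samples from Lemma~\ref{lem:lift}. Define
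\[
\Psi_z(\nu)=\sum_{x,a}\nu(x,a)\big(W_{z,x}-f_z(x,a)\big)\in\cH .
\]
\STATE (b) Let $(z_i,\nu_i)$ minimize $\langle\omega_i,\Psi_z(\nu)\rangle$ over $z\in\sZ$ and $\nu\in K_z$. Propose $\nu_i$.
\STATE (c) Receive $\nu_i^E$, choose $z_i^E$ with $\nu_i^E\in K_{z_i^E}$, and set $\omega_{i+1}=\omega_i+\Psi_{z_i}(\nu_i)-\Psi_{z_i^E}(\nu_i^E)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:model} holds. Let $\eps\le1/2$ and $\alpha=\eps/8$, so that
\[
D=(1/\eps)^{O(H\log(2H|\sA|))}.
\]
Then Algorithm~\ref{alg} attains accuracy $\eps$ with $d=\lceil(4B)^{2D}/\alpha^2\rceil$ demonstrations. Its running time is polynomial in $(2B)^D$, $n$ and $(BHL/\eps)^s$. In particular, it is $n^{O(D)}$ when $s$ is bounded and $B,L\le n^{O(1)}$.
\end{theorem}

\begin{proof}
In round $i$, put $\eta_i=\max_{z,x}|\langle\Phi_E,W_{z,x}\rangle-v_z(x)|$. Lemma~\ref{lem:lift} and Hoeffding's maximal inequality give
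\[
E\eta_i\le\alpha+\sqrt{2\log(2|\sZ||\sX|)/J}\le2\alpha .
\]
By Lemma~\ref{lem:grid}, $|\langle\Phi_E,\Psi_z(\nu)\rangle-\Err(\nu)|\le\eta_i+\alpha$ for all $z\in\sZ$ and $\nu\in K_z$. Since $\Err(\nu_i^E)=0$, it follows that
\[
\Err(\nu_i)\le\langle\Phi_E,\Psi_{z_i}(\nu_i)-\Psi_{z_i^E}(\nu_i^E)\rangle+2\eta_i+2\alpha .
\]
The vectors $\Psi_z(\nu)$ have norm at most $2^{D/2}+1\le2^D$. Applying Lemma~\ref{lem:perc} to $C_i=\bigcup_z\Psi_z(K_z)$ yields
\[
\frac1d\sum_{i=1}^dE[\Err(\nu_i)]\le\frac{2(4B)^D}{\sqrt d}+6\alpha\le\eps .
\]

For the running time, store $\omega_i$ as a linear combination of at most $2dn(J2^D+1)$ elementary tensors. The inner product of two such tensors is zero if their degrees differ. Otherwise it is a product of at most $D$ inner products in $\R^k$. Step (b) therefore consists of $|\sZ|$ linear programs with efficiently computable coefficients. Finally, $1/\alpha\le D$, so $d=(2B)^{O(D)}$.
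\end{proof}

\begin{remark}
If $p$ does not depend on $\mu$, we may impose $\nu^{\sX}=\nu p$ in $K_z$, and the output is exactly stationary. Also, the proof places no condition on which equilibrium the expert selects in each game.
\end{remark}

\section{Hardness of Generalization}\label{sec:lower}

We now show that the rapid growth of $D$ is unavoidable, even for the following games. Throughout this section, $H\ge2$ is an integer.

\begin{definition}
A distribution of demonstrations is a \emph{simple family} if the following conditions hold.
\begin{itemize}
\item[(a)] The games have two actions and differ only in $p$, which does not depend on $\mu$.
\item[(b)] Assumption~\ref{as:model} holds with $s=L=1$ and $B=\sqrt k$, and the true reward has the form
\begin{equation}\label{eq:simple}
r(x,a,\mu)=r_0(x)-g(x)\langle\mu,g\rangle .
\end{equation}
\item[(c)] Each game has exactly one equilibrium mean-field term under the true reward.
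\end{itemize}
\end{definition}

The interaction in \eqref{eq:simple} is the gradient of the concave potential $-\langle\mu,g\rangle^2/2$, so it is Lasry--Lions monotone. With $g(x)=x$, it is the interaction in the malware examples of \citet{AKS24}.

Following \citet{KV94}, we derive hardness by making a successful learner decrypt. Each game will encode a ciphertext, and its equilibrium will reveal the plaintext and nothing else.

\subsection{Hiding a Test off the Equilibrium Path}

A \emph{test} of depth $R$ is a finite-horizon MDP with two actions and layers $\sY_0=\{y_+,y_-\},\sY_1,\dots,\sY_R$. Its only reward is a terminal payoff $u\in[-1,1]^{\sY_R}$. Let $\val(y)$ be the largest expected payoff from $y$. The test \emph{certifies} $b\in\{\pm1\}$ with margin $\gamma>0$ if
\[
\val(y_b)\ge\gamma,\qquad\val(y_{-b})\le-\gamma .
\]

Given a test, put
\[
P=R+2+4H,\qquad\rho=\beta^{2H}<\tfrac14,\qquad\kappa=\tfrac12-\rho,\qquad z_0=H/P,\qquad\lambda=\kappa z_0 .
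\]
We build a game in which every agent runs through phases $0,\dots,P-1$ and then starts again.
\begin{itemize}
\item Phase $0$ has a single state $o$, where the agent chooses a sign $\sigma\in\{\pm1\}$.
\item In phase $1$, the agent chooses a mode, \emph{plain} or \emph{test}. The state records the phase, the sign and the mode until the end of the cycle.
\item In test mode, the agent enters $y_\sigma$ in phase $2$ and plays the test. It reaches a terminal node in phase $R+2$, and the state retains this node. In plain mode, the agent only advances through the phases. All other actions have no effect.
\item The last $4H$ phases, starting with phase $R+2$, form two blocks of length $2H$.
\end{itemize}
The function $g$ is zero outside the blocks. Its values $(g_1,g_2)$ on the two blocks are
\[
\sigma\Big(-\frac12,\ 1\Big)\ \text{ in plain mode},\qquad
\sigma\Big(\frac12-\frac\rho{1-\rho},\ \frac\rho{1-\rho}\Big)\ \text{ in test mode}.
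\]
They are chosen so that
\begin{equation}\label{eq:g}
g_1+g_2=\frac\sigma2\ \text{ in both modes},\qquad
g_1+\rho g_2=\begin{cases}-\sigma\kappa&\text{in plain mode},\\ \phantom{-}\sigma\kappa&\text{in test mode}.\end{cases}
\end{equation}
The first sum determines the agent's contribution to the aggregate. The second, which is discounted, determines how the aggregate affects the agent.

The features have one coordinate $0$ and one coordinate for each $y\in\sY_R$. Coordinate $0$ of $f_z(x,a)$ is $-g(x)z$. Coordinate $y$ equals $\lambda$ if $x$ is a test-mode state of the first block with terminal node $y$, and is zero otherwise. The true parameter is $\theta_E=(1,u)$. Since $|g_1|\le1/2$, $|g_2|\le1$ and $\lambda\le1/2$, condition (b) of a simple family holds.

Let $\nu^\sigma$ be the stationary measure under which all agents choose sign $\sigma$ and plain mode, and use a fixed action wherever the action has no effect. It depends on neither the transitions nor the payoff of the test.

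\begin{lemma}\label{lem:embed}
Suppose that the test certifies $b$ with margin $\gamma$.
\begin{itemize}
\item[(a)] The measure $\nu^b$ is an MFE with aggregate $bz_0$, and every MFE has the same mean-field term.
\item[(b)] Every $\nu\in\cP(\sX\times\sA)$ with $\nu(o,b)\le\nu(o,-b)$ satisfies
\[
\Err(\nu)\ge\eps_0\coloneqq\gamma e^{-2R/H}/2500 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Freeze an aggregate $z$, and let $\Lambda=\beta^{R+2}H(1-\rho)$ be the total discount weight of the first block. By \eqref{eq:g}, the best discounted rewards of one cycle with sign $\sigma$ are
\begin{equation}\label{eq:options}
\Lambda\sigma\kappa z\ \text{ in plain mode},\qquad\Lambda\big(\lambda\val(y_\sigma)-\sigma\kappa z\big)\ \text{ in test mode}.
\end{equation}
Every cycle returns to $o$ after $P$ steps, so these numbers determine the optimal choices. Test mode with sign $b$ beats plain mode with sign $-b$ by at least $\Lambda\lambda\gamma$. Plain mode with sign $b$ beats test mode with sign $-b$ by at least the same amount. Hence
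\begin{equation}\label{eq:hub}
\Delta_{\theta_E,\mu}(o,-b)\ge\Lambda\lambda\gamma\qquad\text{for every }\mu .
\end{equation}

A stationary measure gives mass $1/P$ to each phase. By \eqref{eq:g}, its aggregate is $z_0$ times the mean sign chosen at $o$. In an MFE, \eqref{eq:hub} forces the sign $b$, so $z=bz_0$. At this aggregate and with sign $b$, plain mode earns $\Lambda\lambda>0$ and test mode earns at most $0$. Thus all agents use plain mode. These comparisons also show that $\nu^b$ is an MFE, which proves (a).

For (b), let $\mu=\nu^{\sX}$ and $\zeta=\|\mu-\nu p\|_1$. If $m_t$ is the mass of phase $t$, then $\sum_t|m_{t+1}-m_t|\le\zeta$, with indices taken modulo $P$. Some phase has mass at least $1/P$, so $\mu(o)\ge1/P-\zeta$. Therefore either $\zeta\ge1/(2P)$ or $\nu(o,-b)\ge1/(4P)$. By \eqref{eq:hub},
\[
\Err(\nu)\ge\min\Big\{\frac H{2P},\ \frac{\Lambda\lambda\gamma}{4P}\Big\}\ge\frac3{64}\,\gamma\,\beta^{R+2}\Big(\frac HP\Big)^2 .
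\]
Since $H\ge2$, we have $\beta^{R+2}\ge4^{-1-R/H}$ and $P/H\le5+R/H\le5e^{R/(5H)}$. The claim follows.
\end{proof}

\begin{remark}
The inverse and the forward problems are both easy in these games. The parameter $(1,-1,\dots,-1)$ makes both $\nu^+$ and $\nu^-$ equilibria, so it explains every demonstration exactly. For any parameter, backward induction gives the values of the four combinations of sign and mode, and these are affine in $z$. All equilibrium aggregates are then found by comparing four affine functions on $[-z_0,z_0]$. Under the true reward, two rounds of best responses reach the equilibrium from any mean-field term. The difficulty is that the test, which rules out $\nu^{-b}$, is never played in equilibrium.
\end{remark}

\subsection{A Test for Noisy Parities}

By Lemma~\ref{lem:embed}, accuracy $\eps$ can resolve tests of depth about $H\log(1/\eps)$. We now construct a test of such depth whose outcome depends on a secret of nearly exponential length. It is the sum-check protocol of \citet{LFKN92}, applied to an inner product as in \citet{AW09}. The agent acts as the prover and the transition noise supplies the verifier's randomness, as in the games against nature of \citet{Pap85}. The ciphertexts are those of \citet{GRS08} with a repetition code.

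Let $w=2^m$ with $m\ge1$. Choose $q=2^\ell$ with $4H\le q<8H$, and put $\Gamma=(1-2/q)^m$. For a sign $\sigma$, let $\bar\sigma\in\FF_2$ be $0$ if $\sigma=1$ and $1$ otherwise. A \emph{ciphertext} of $b$ under the secret $\xi\in\FF_2^w$ is a list $(\chi_i,c_i)_{i\le w}$ with $\chi_i\in\FF_2^w$ and
\begin{equation}\label{eq:cipher}
c_i=\langle\chi_i,\xi\rangle+e_i+\bar b,\qquad e_i\in\FF_2 .
\end{equation}
It is \emph{valid} if at most $w/4$ of the $e_i$ are nonzero.

\begin{lemma}\label{lem:sumcheck}
There is a test of depth $R=2\ell m+2$, with $w^{O(\log H)}$ nodes, that has the following properties. Its layers depend only on $w$ and $H$. Its payoff depends in addition only on $\xi$. Its transitions are computed from the ciphertext in time $w^{O(\log H)}$. If the ciphertext is valid, the test certifies $b$ with margin $\Gamma/4$.
\end{lemma}

\begin{proof}
View $\xi$ and $\chi_i$ as functions on $\{0,1\}^m$, and let $\hat\xi$ and $\hat\chi_i$ be their multilinear extensions over $\FF_q$. A \emph{claim} is a tuple $(i,t,c)$ with $i\le w$, $t\in\FF_q^j$, $0\le j\le m$, and $c\in\FF_q$. It is \emph{true} if
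\[
c=\sum_{t'\in\{0,1\}^{m-j}}\hat\chi_i(t,t')\,\hat\xi(t,t').
\]
The transitions are as follows.
\begin{itemize}
\item From $y_\sigma$, a uniform index $i$ is drawn, and the agent moves to the claim $(i,\emptyset,c_i+\bar\sigma)$.
\item At a claim $(i,t,c)$ with $j<m$, the agent uses $2\ell$ binary moves to write one of the $q^2$ polynomials $\varphi$ over $\FF_q$ of degree at most two with $\varphi(0)+\varphi(1)=c$. After the last bit is chosen, a uniform $\tau\in\FF_q$ is drawn, and the next node is the claim $(i,(t,\tau),\varphi(\tau))$.
\item From a claim with $j=m$, the agent moves to the terminal node $(t,c/\hat\chi_i(t))$ if $\hat\chi_i(t)\ne0$. Otherwise it moves to the terminal node \textsf{accept} if $c=0$, and to \textsf{reject} if $c\ne0$.
\end{itemize}
Call a terminal node \emph{correct} if it is \textsf{accept} or has the form $(t,\hat\xi(t))$. The agent reaches a correct node exactly when its last claim is true. Define
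\[
u(y)=1_{\{y\text{ is correct}\}}-1+\Gamma/2 .
\]
We include all possible claims and partly written polynomials in the layers. Each layer then has at most $wq^{m+3}=w^{O(\log H)}$ nodes, and the dependence on $\xi$ and on the ciphertext is as stated.

We compute the largest probability of reaching a correct node. At a claim with $j<m$, let
\[
\varphi^*(X)=\sum_{t'\in\{0,1\}^{m-j-1}}\hat\chi_i(t,X,t')\,\hat\xi(t,X,t'),
\]
which has degree at most two. The next claim is true exactly when $\varphi(\tau)=\varphi^*(\tau)$. If the current claim is true, the agent can write $\varphi^*$, and so it succeeds with probability one.

If the current claim is false, then $\varphi\ne\varphi^*$, and the two polynomials agree in at most two points. Two points can be achieved. Indeed, for $\tau_0\in\FF_q\setminus\{0,1\}$, the values of $X(X+\tau_0)$ at $0$ and $1$ have nonzero sum. Adding a suitable nonzero multiple of this polynomial to $\varphi^*$ therefore meets the constraint on $\varphi$. By induction, the optimal success probability from a false initial claim is exactly $1-\Gamma$.

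Let $\eta\le1/4$ be the fraction of nonzero $e_i$. By \eqref{eq:cipher}, the initial claim is false with probability $\eta$ from $y_b$, and with probability $1-\eta$ from $y_{-b}$. Hence
\[
\val(y_b)=-\val(y_{-b})=(1/2-\eta)\Gamma\ge\Gamma/4 .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

In the problem of learning parity with noise (LPN), an algorithm receives independent samples $(\chi,c)$ with $\chi$ uniform in $\FF_2^w$. In the first case, $c=\langle\chi,\xi\rangle+e$, where the secret $\xi$ is uniform and fixed, and $e$ is Bernoulli with mean $1/8$. In the second case, $c$ is an independent uniform bit. The \emph{advantage} of the algorithm is the difference between its acceptance probabilities in the two cases.

\begin{assumption}\label{as:lpn}
\textup{(i)} No randomized polynomial-time algorithm has advantage at least $1/8$ for infinitely many $w$. \textup{(ii)} For some $c_0\in(0,1)$, the same holds for algorithms running in time $2^{w^{c_0}}$.
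\end{assumption}

Both parts are standard. The fastest known algorithms take time $2^{O(w/\log w)}$ \citep{BKW03}.

\begin{theorem}\label{thm:lower}
The following statements concern arbitrary randomized learners, which may use as many demonstrations as their running time allows.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:lpn}(i), for each $H$, no learner attains every accuracy $\eps$ on simple families in time polynomial in $n$ and $1/\eps$.
\item[(b)] Under Assumption~\ref{as:lpn}(ii), put $c_1=c_0/72$. For each $H$, no learner attains every accuracy $\eps$ on simple families in time
\[
n^{O\left((1/\eps)^{c_1H/\log H}\right)} .
\]
\item[(c)] Under Assumption~\ref{as:lpn}(ii), no learner attains accuracy $10^{-7}$ in time $\exp((\log n)^{O(1)})$ on simple families with $H\le(\log_2n)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $w=2^m$ and $\xi$. Draw a uniform sign $b$. Then draw a ciphertext \eqref{eq:cipher} with independent uniform $\chi_i$ and Bernoulli$(1/8)$ noise, conditioned on being valid. Embed the test of Lemma~\ref{lem:sumcheck} in a game, and demonstrate $\nu^b$. By Lemma~\ref{lem:embed}(a), this is a simple family. Its parameter $\theta_E$ is determined by $\xi$, and its size satisfies $w\le n\le w^{O(\log H)}$.

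We have $\Gamma\ge e^{-m/H}$ and $4\ell+1\le17\log_2H$. The threshold in Lemma~\ref{lem:embed}(b) therefore satisfies
\[
\frac{\eps_0}4\ \ge\ \frac{e^{-(4\ell+1)m/H-4/H}}{40000}\ \ge\ \eps_w\coloneqq10^{-6}\,w^{-36(\log H)/H}.
\]

Suppose that a learner attains accuracy $\eps_w$ in time $T$ on each of these families. We build an LPN algorithm. For each training game and for the new game, draw a fresh uniform sign $b$ and $w$ fresh samples. Add $\bar b$ to the second component of each sample, and construct the game from the resulting list. For a training game, supply $\nu^b$ as the demonstration. None of this requires $\xi$. Run the learner for at most $T$ steps. Guess $+1$ if it outputs $\nu$ with $\nu(o,+1)>\nu(o,-1)$, and guess $-1$ otherwise. Accept if the guess equals the sign used for the new game.

In the second case of LPN, the input of the learner is independent of that sign, so the acceptance probability is $1/2$. In the first case, Hoeffding's inequality shows that each ciphertext is invalid with probability at most $e^{-w/32}$. Conditioned on the validity of all ciphertexts, the input comes from the simple family above. By Lemma~\ref{lem:embed}(b), a wrong guess then implies $\Err(\nu)\ge\eps_0$. By Markov's inequality, this has probability at most $1/4$. We obtain an algorithm with
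\[
\text{advantage at least }\ \tfrac14-(T+1)e^{-w/32},\qquad\text{time polynomial in $T$ and $w^{\log H}$}.
\]

For (a), fix $H$. Both $n$ and $1/\eps_w$ are polynomial in $w$, and hence so is $T$.

For (b), fix $H$ again. Then $(1/\eps_w)^{c_1H/\log H}=O(w^{c_0/2})$, so $\log T=O(w^{c_0/2}\log w)=o(w^{c_0})$.

For (c), take $H=m^2$. Then $\eps_w\to10^{-6}$ and $\log n=O(m\log m)$, so $\log T=m^{O(1)}=o(w^{c_0})$.

In each case the advantage tends to $1/4$ as $m\to\infty$, which contradicts the assumption.
\end{proof}

On simple families, Theorem~\ref{thm:upper} gives time $n^{(1/\eps)^{O(H\log H)}}$. Theorem~\ref{thm:lower}(b) shows that the exponent $H\log H$ is optimal up to a factor $O(\log^2H)$.

In the construction above, the distribution of the games depends on $\theta_E$. Our last result shows that this dependence is not the source of the hardness.

\begin{proposition}\label{prop:owf}
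Suppose that one-way functions exist, and fix $H$. There are simple families whose distribution of games does not depend on $\theta_E$, together with a distribution of $\theta_E$, for which no polynomial-time learner predicts the sign of the equilibrium aggregate with probability $1/2+1/n^{O(1)}$. This holds even if the learner chooses its training games adaptively from the family.
\end{proposition}

\begin{proof}
One-way functions yield pseudorandom functions $F_\xi:\{0,1\}^w\to\{\pm1\}$ \citep{GGM86,HILL99}. For each sign $\sigma$, take a layered circuit of polynomial size that decides whether $F_\xi(\chi)=\sigma$. We may assume that both circuits have depth $R-1$, consist of binary AND and OR gates, and take the literals of $\xi$ and $\chi$ as inputs.

We turn the circuits into a test as in \citet{PT87}. The node $y_\sigma$ is the output gate of the corresponding circuit. From a gate, the agent moves to one of its two inputs. It chooses the input at an OR gate, and a fair coin chooses at an AND gate. In the last step, a literal of $\xi$ leads to its own terminal node, and a literal of $\chi$ leads to a terminal node labeled by its truth value. The payoff is $2^{-R}$ at true terminal nodes and $2^{-R}-1$ at false ones.

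From a true gate, the agent can reach a true terminal node with certainty. From a false gate of height $j$, it fails with probability at least $2^{-j}$. The test therefore certifies $F_\xi(\chi)$ with margin $2^{-R}$. Its transitions depend only on $\chi$, and its payoff only on $\xi$.

Take $\xi$ and $\chi$ uniform. By Lemma~\ref{lem:embed}(a), the equilibrium aggregate is $F_\xi(\chi)z_0$, and a demonstration can be produced with one query to $F_\xi$. Except with negligible probability, the index $\chi$ of the new game has not been queried. A successful predictor would thus distinguish $F_\xi$ from a random function.
\end{proof}

\section{Conclusion}

We have determined the cost of carrying observed equilibrium behavior over to a new stationary MFG. Few demonstrations are needed, and linear programming suffices once the new mean-field term is known. When that term must be predicted, there is a polynomial-time approximation scheme for each discount factor and each bound on the numbers of actions and aggregates. Under the subexponential LPN assumption, its dependence on the accuracy and the horizon is optimal up to logarithmic factors in the top exponent. Efficient inverse and forward solvers therefore do not by themselves give efficient generalization.

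The scheme is not meant for practical use, and the lower bounds are conditional. The factor $\log^2H$ between the two exponents remains open. The hard games rely on the expert never playing a decisive off-equilibrium strategy. It would be useful to know which additional observations restore polynomial time. Responses to shocks in the population are a natural candidate.

\end{document}
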